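\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\ga}{{\boldsymbol{\gamma}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{An elementary proof of the prediction rate\\ of modified ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beknazaryan and Sang showed that least squares over ReLU networks with soft-thresholded
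weights, penalized by the $l_1$ or the squared $l_2$ norm, estimates a $\beta$-smooth
function of $d$ variables at the rate $n^{-2\beta/(2\beta+d)}\log_2^7n$. We give a short,
self-contained proof. The approximating network uses a bounded number of multiplications,
and the oracle inequality follows from one exponential moment and a sum that factorizes
over the weights. For the same architecture and tuning parameter, the argument gives
$\log_2^6n$ in place of $\log_2^7n$.

\vskip.2cm\noindent{\bf Keywords}: complexity regularization, convex penalties,
nonparametric regression, oracle inequality, ReLU networks
\end{abstract}

\section{Introduction}

Given $n$ noisy evaluations $(\X_i,Y_i)$ of a $\beta$-smooth function $g_0$ on $[0,1]^d$,
the best achievable order of the squared prediction error is $n^{-2\beta/(2\beta+d)}$
(see \cite{St}). A neural network estimator of $g_0$ is commonly obtained by minimizing
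$$\frac1n\sum_{i=1}^n\big(Y_i-g_\V(\X_i)\big)^2+\lambda J(\V)$$
over the weights $\V$ of a network $g_\V$, where $J$ is a penalty. Showing that such an
estimator is nearly optimal takes two steps:

(i) constructing a network that is close to $g_0$ and has a small penalty;

(ii) proving that the estimator does almost as well as this network.

\noindent In \cite{SH} both steps are carried out under a constraint on the number of
nonzero weights. In \cite{OK} the constraint is replaced by the non-convex clipped $l_1$
penalty, and in \cite{KFK} sparse-penalized networks are studied for time series.
Beknazaryan and Sang \cite{BS} found that the convex $l_1$ and squared $l_2$ penalties also
work, provided that the hidden weights are soft-thresholded before use.

Their proof, the only one known to us, relies on several substantial results. Step (i) is
the approximation theorem of \cite{SH} (Theorem 5). Step (ii) starts from the entropy bound
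of \cite{SH} (Lemma 5) and then follows \cite{OK}: the responses are truncated, the risk is
split into four terms, the class is peeled by the size of the penalty, and an entropy
integral is checked on each shell in order to apply the chaining inequality of \cite{GKKW}
(Theorem 19.3).

In this work we prove the theorem of \cite{BS} without any of these results. We use only
Taylor's formula and the inequalities of Cauchy--Schwarz, Jensen and Markov.

For step (i), we interpolate the coefficients of the local Taylor polynomials of $g_0$ by
piecewise linear functions, which a network computes exactly. Only a bounded number of
products then has to be approximated. In contrast to \cite{SH}, there is no product network
at each grid point, and in contrast to \cite{KL}, \cite{LSYZ} and \cite{Na}, no correction
is needed near the boundaries of the cells. (The last three papers treat fully connected
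networks, and \cite{Na} removes all logarithmic factors for an unpenalized estimator.)

For step (ii), we round the weights towards zero, which cannot increase the penalty. For a
suitable $\tau$, the sum of $e^{-\tau J}$ over all rounded networks is a product with one
factor per weight, and it is bounded in one line. This handles all sizes of the penalty at
once, so that truncation, peeling and chaining are not needed.

The individual devices are known. That a soft-thresholded weight is either inactive or pays
at least one unit of penalty is the idea of \cite{BS}. Bounding the risk through a summable
penalty is Barron's complexity regularization \cite{Ba}; see \cite{KB} for a version with
continuous parameters. The effect of rounding is estimated layer by layer as in \cite{SH}.
Gluing Taylor polynomials and squaring by sawtooth functions go back to \cite{Y1}.
Multiplication at fixed depth appears in \cite{PV}, and sawtooth functions with many teeth
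are used for this purpose in \cite{LSYZ}. Computing the Taylor coefficients before
multiplying is done in \cite{KL} and \cite{LSYZ}. Our partition of unity consists of the
spike functions used in \cite{Y2}, and their description as lengths of intervals is the
threshold formula for the Lov\'asz extension \cite{Lo}. What is offered here is a
combination of these devices that makes the whole proof short.

\textit{Notation.} Functions of one variable act on vectors and matrices entry by entry. We
write $|\cdot|_\infty$ for the maximum norm of a vector, $\|\cdot\|_\infty$ for the supremum
norm on $[0,1]^d$, and $\|\cdot\|$ for the norm of $L_2(P_\X)$, where $P_\X$ is the
distribution of the input. The constants in $\lesssim$ and $O(\cdot)$ depend only on
$\beta,d,F$ and, from Subsection 4.4 on, also on $\sigma$.

\section{Modified ReLU networks}

Let $\rho(x)=\max\{x,0\}$ and $\alpha(x)=\operatorname{sign}(x)\rho(|x|-1)$. Denote by
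$\mathcal V(L,p)$ the set of tuples $\V=(V_0,\dots,V_L)$ with
$V_0\in\mathbb R^{p\times(d+1)}$, $V_1,\dots,V_{L-1}\in\mathbb R^{p\times p}$ and
$V_L\in\mathbb R^{1\times p}$. Each tuple defines a modified ReLU network of depth $L$ and
width $p$,
\begin{equation}\label{net}
g_\V(\x)=V_L\cdot\rho\cdot\alpha(V_{L-1})\cdot\ldots\cdot\rho\cdot\alpha(V_0)\cdot(1,\x),
\qquad \x\in[0,1]^d,
\end{equation}
where the operations are applied from right to left. The entries of $V_L$ are the
\emph{output weights}, and all other entries are the \emph{hidden weights}. For $F>0$ and
$q\in\{1,2\}$ put
$$\mathcal V(L,p,F):=\{\V\in\mathcal V(L,p):\|g_\V\|_\infty\le F\},\qquad
J_q(\V):=\sum_{v}|v|^q,$$
where $v$ runs over all weights. Thus $J_1$ and $J_2$ are the $l_1$ and the squared $l_2$
penalties.

\begin{remark}\label{const}
The formula printed in \cite{BS} shows neither shift vectors nor the constant coordinate in
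\eqref{net}. One of them is necessary for the theorem to be true. Without them, every
network with $d=1$ has the form $g(x)=ax$, and for $g_0\equiv F$ and uniform $P_\X$ its
squared error is at least $\min_a\int_0^1(ax-F)^2dx=F^2/4$. The proof in \cite{BS} uses
shifts implicitly, through the approximation theorem of \cite{SH}. We follow the convention
of \cite{Be}, in which shifts are replaced by the input $(1,\x)$. Networks with a shift
vector in every layer are covered in Remark \ref{shifts}.
\end{remark}

\section{Main results}

The data $(\X_i,Y_i)$, $i=1,\dots,n$, are independent copies of a pair $(\X,Y)$ with
$$Y=g_0(\X)+\epsilon.$$
Here $\X$ has an arbitrary distribution $P_\X$ on $[0,1]^d$, and $\epsilon$ is centered,
independent of $\X$, and satisfies $\EX e^{t\epsilon}\le e^{t^2\sigma^2/2}$ for all real
$t$. In particular, $\EX\epsilon^2\le\sigma^2$. The function $g_0$ lies in the H\"older ball
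$\mathcal C^\beta_d(F)$, that is,
\begin{equation}\label{holder}
\sum_{|\ga|<\beta}\|\partial^\ga g_0\|_\infty
+\sum_{|\ga|=\lfloor\beta\rfloor}\sup_{\x\ne\y}
\frac{|\partial^\ga g_0(\x)-\partial^\ga g_0(\y)|}{|\x-\y|_\infty^{\beta-\lfloor\beta\rfloor}}
\le F.
\end{equation}
The estimator is $\hat g_{q,n}:=g_{\hat\V}$, where $\hat\V$ is any measurable choice of
\begin{equation}\label{erm}
\hat\V\in\argmin_{\V\in\mathcal V(L,p,F)}
\bigg[\frac1n\sum_{i=1}^n\big(Y_i-g_\V(\X_i)\big)^2+\lambda J_q(\V)\bigg].
\end{equation}

\begin{theorem}\label{main}
In \eqref{erm} take $\lambda=\lambda_n:=(\log_2^6n)/n$,
$$L=L_n:=8+(\lceil\log_2n\rceil+5)(1+\lceil\log_2(d\lor\beta)\rceil)\quad\text{and}\quad
p=p_n:=6(d+\lceil\beta\rceil)\big\lceil n^{\frac d{2\beta+d}}\big\rceil.$$
There is a constant $C=C(\beta,\sigma,d,F)$ such that for all $n\ge2$ and $q\in\{1,2\}$,
$$\EX\|\hat g_{q,n}-g_0\|^2\le Cn^{\frac{-2\beta}{2\beta+d}}\log_2^6n.$$
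\end{theorem}

Since $\log_2n\ge1$, this contains Theorem 3.1 of \cite{BS}, read as in Remark \ref{const},
which is the same statement with $\log_2^7n$ on the right-hand side.

\section{Proofs}

The argument has four parts:
\begin{itemize}
\item Subsection 4.1 converts a computation with ReLU operations into a modified network;
\item Subsection 4.2 gives such a computation for an approximation of $g_0$;
\item Subsection 4.3 rounds the weights;
\item Subsection 4.4 states the oracle inequality, proved in full in the Appendix, and
deduces Theorem \ref{main}.
\end{itemize}

\subsection{From programs to modified ReLU networks}

\begin{definition}
A \emph{program} starts with the list $1,x_1,\dots,x_d$ and extends it in \emph{rounds}. A
round appends finitely many entries. Each of them is a linear combination, with coefficients
not depending on $\x$, of the numbers $\rho(y)$ and $\rho(-y)$, where $y$ runs over the
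entries present before that round. The last entry is the \emph{output}. The \emph{cost} is
the number of entries plus the sum of $(1+|c|)^2$ over all nonzero coefficients $c$.
\end{definition}

A program can form linear combinations and maxima, because $y=\rho(y)-\rho(-y)$ and
$\max\{u,v\}=u+\rho(v-u)$. It can multiply an entry by an integer $K\ge1$ in two rounds at
cost $O(K)$, by appending $K$ copies of it and then their sum.

\begin{lemma}\label{prog}
If a program computes $f$ on $[0,1]^d$ in $\ell\ge1$ rounds at cost $s$, then for all
$L\ge\ell$ and $p\ge2s$ there is $\V\in\mathcal V(L,p)$ with $g_\V=f$ and
$J_q(\V)\le8(s\ell+L)$, $q=1,2$.
\end{lemma}

\begin{proof}
For $i\le\ell$, let the $i$-th hidden layer hold the pair $\rho(y),\rho(-y)$ for every entry
$y$ present after round $i$. The input serves as layer $0$, since its entries satisfy
$\rho(y)=y$ and $\rho(-y)=0$. An old pair is copied with weights $1$, and a new pair is
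obtained from the coefficients of its entry and their negatives. The remaining hidden layers
copy only the pair of the output, and $V_L$ takes its difference. All other weights are zero.

A nonzero weight $w$ required in a hidden layer equals $\alpha(w+\operatorname{sign}w)$, so
it contributes at most $(1+|w|)^2$ to $J_q$. Hence each of the first $\ell$ matrices
contributes at most $8s$, each of the next $L-\ell$ contributes at most $8$, and $V_L$
contributes $2$.
\end{proof}

\subsection{Approximation of smooth functions}

\begin{lemma}\label{mult}
For every integer $K\ge1$ there is an operation $\otimes:[-1,1]^2\to[-1,1]$ with
$|u\otimes v-uv|\le K^{-\beta}$ that a program can apply to two entries in $O(1)$ rounds at
cost $O(K)$.
\end{lemma}

\begin{proof}
For $y\in[-1,1]$ let $D(y)$ be the distance from $y$ to the grid $K^{-1}\mathbb Z$, and put
$$A(y):=y^2-D(y)^2\ge0,\qquad S(y):=KD(y)\in[0,1/2].$$
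Where $z$ is the nearest grid point, $D(y)=|y-z|$ and $A(y)=2zy-z^2$. So $D$ and $A$ are
continuous and piecewise linear, with knots at multiples of $1/(2K)$ and slopes in $[-2,2]$.
Each is therefore a linear combination of $1$ and $\rho(y-\frac k{2K})$, $-2K\le k<2K$, with
coefficients in $[-4,4]$. Thus $A$ and $S$ take $O(1)$ rounds and cost $O(K)$.

Let $S^i$ be the $i$-th iterate of $S$ and let $m=\lceil\beta\rceil$. Applying the identity
$y^2=A(y)+K^{-2}S(y)^2$ repeatedly gives
$$y^2=Q(y)+K^{-2m}\big(S^m(y)\big)^2,\qquad Q(y):=\sum_{i=0}^{m-1}K^{-2i}A\big(S^i(y)\big).$$
Hence $0\le Q(y)\le y^2\le Q(y)+K^{-\beta}$. As $uv=(\frac{u+v}2)^2-(\frac{u-v}2)^2$, we can
take $u\otimes v:=Q(\frac{u+v}2)-Q(\frac{u-v}2)$.
\end{proof}

\begin{proposition}\label{appr}
There is $c_0=c_0(\beta,d,F)$ such that for all $L,p\ge c_0$ and
$g_0\in\mathcal C_d^\beta(F)$, some $\V\in\mathcal V(L,p,F)$ satisfies
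$$\|g_\V-g_0\|_\infty\lesssim p^{-\beta/d}\qquad\text{and}\qquad J_q(\V)\lesssim p+L,
\quad q=1,2.$$
\end{proposition}

\begin{proof}
Fix an integer $K\ge1$ and let $\z$ run over the grid $\{0,\frac1K,\dots,1\}^d$. For
$\x\in[0,1]^d$ put
$$\psi_\z(\x):=\rho\Big(\frac1K-\max_j\rho(x_j-z_j)-\max_j\rho(z_j-x_j)\Big).$$
This is the length of the interval
$$\Big\{\theta\in\big[0,\tfrac1K\big):\ z_j\le x_j+\theta<z_j+\tfrac1K\ \text{ for all }j\Big\},$$
and as $\z$ varies these intervals partition $[0,\frac1K)$. So the numbers $K\psi_\z(\x)$
are non-negative, add up to $1$, and vanish unless $|\x-\z|_\infty<1/K$.

Put $b=2^\beta F$ and expand the Taylor polynomial of $g_0$ at $\z$ in monomials:
$$T_\z(\x):=\sum_{|\ga|<\beta}\frac{\partial^\ga g_0(\z)}{\ga!}(\x-\z)^\ga
=b\sum_{|\ga|<\beta}c_{\z,\ga}\x^\ga.$$
The absolute values of the coefficients of $(\x-\z)^\ga$ add up to at most $2^{|\ga|}$, so
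$|c_{\z,\ga}|\le1$ by \eqref{holder}. Taylor's formula\footnote{For integer $\beta$, the
symbol $\lfloor\beta\rfloor$ in \eqref{holder} stands for $\beta-1$ in \cite{SH}. The
estimate also holds if it is read as $\beta$. Each derivative of order $\beta$ then has
oscillation at most $F$ and, by the mean value theorem, takes a value in $[-2F,2F]$, so it is
bounded by $3F$.} gives $|g_0(\x)-T_\z(\x)|\lesssim|\x-\z|_\infty^\beta$. Averaging with the
weights $K\psi_\z(\x)$, we get
\begin{equation}\label{glue}
\Big|g_0(\x)-b\sum_{|\ga|<\beta}a_\ga(\x)\,\x^\ga\Big|\lesssim K^{-\beta},\qquad
a_\ga(\x):=K\sum_\z c_{\z,\ga}\psi_\z(\x)\in[-1,1].
\end{equation}

Now consider the following program. It computes the differences $x_j-z_j$ and from them all
the $\psi_\z$ in parallel, at cost $O(1)$ each. Next it computes the $O(1)$ functions
$a_\ga$, at cost $O(K^d)$ each. It multiplies each $a_\ga$ successively by the $|\ga|$
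factors of $\x^\ga$, using $\otimes$. Every such step stays in $[-1,1]$ and adds at most
$K^{-\beta}$ to the error, since $|u\otimes x_j-u'x_j|\le K^{-\beta}+|u-u'|$. Finally it adds
the results, multiplies by $b$, and applies the projection
$y\mapsto\rho(y+F)-\rho(y-F)-F$ onto $[-F,F]$, which does not increase the distance to
$g_0(\x)$.

By \eqref{glue}, the output $f$ satisfies $\|f-g_0\|_\infty\lesssim K^{-\beta}$ and
$\|f\|_\infty\le F$. The program has at most $c_1$ rounds and cost at most $c_1K^d$, for some
$c_1=c_1(\beta,d,F)$. Take $c_0=2c_1$ and $K=\lfloor(p/c_0)^{1/d}\rfloor$, and apply Lemma
\ref{prog}.
\end{proof}

\subsection{Rounded networks}

\begin{lemma}\label{round}
Let $n\ge\max\{3,d+1,p,L+1\}$ and $q\in\{1,2\}$. There is a finite set
$\mathcal U\subset\mathcal V(L,p)$ with the following properties.
\begin{itemize}
\item[(a)] For every $\V\in\mathcal V(L,p)$ with all weights in $[-n^2,n^2]$ there is
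$\bU\in\mathcal U$ with $J_q(\bU)\le J_q(\V)$ and $\|g_\bU-g_\V\|_\infty\le1/n$.
\item[(b)] If $\tau\ge(3L+9)\ln n$, then
$1+\sum_{\bU\in\mathcal U}e^{-\tau J_q(\bU)}\le e^{\tau p}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\eta=n^{-3L-3}$. The grid $\eta\mathbb Z\cap[-n^2,n^2]$ contains $\pm1$ and has
$M\le n^{3L+6}$ points. Let $\mathcal U$ consist of the tuples with all weights on this grid
and with every hidden weight either zero or of absolute value at least $1$.

(a) Replace the hidden weights lying in $[-1,1]$ by zero, which does not change $g_\V$. Then
round all weights towards zero to the grid. The result $\bU$ lies in $\mathcal U$, and
$J_q(\bU)\le J_q(\V)$. The matrices applied in \eqref{net} have at most $n$ columns, and
$\alpha$ is $1$-Lipschitz with $\alpha(0)=0$. So, as operators for the norm
$|\cdot|_\infty$, they have norm at most $n^3$ before and after rounding, and each changes by
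at most $n\eta$. Also $\rho$ is $1$-Lipschitz with $\rho(0)=0$, and $|(1,\x)|_\infty=1$.
Changing one matrix at a time therefore gives
$$\|g_\bU-g_\V\|_\infty\le(L+1)\,n^{3L}\,n\eta\le1/n.$$

(b) The sum factorizes over the weights. Each of the at most $n^3$ hidden weights gives a
factor at most $1+Me^{-\tau}$, and each of the $p$ output weights gives a factor at most $M$.
Since $M\le e^\tau n^{-3}$,
\begin{equation}\label{kraft}
\sum_{\bU\in\mathcal U}e^{-\tau J_q(\bU)}\le(1+n^{-3})^{n^3}M^p\le eM^p,
\end{equation}
and $1+eM^p\le(n^3M)^p\le e^{\tau p}$.
\end{proof}

\subsection{Oracle inequality}

The next lemma uses no property of $g_0$ other than $\|g_0\|_\infty\le F$. Put
$$B:=2F+1,\qquad t:=\frac1{4\sigma^2+B^2}.$$

\begin{lemma}\label{oracle}
Suppose that
\begin{equation}\label{cond}
n\ge\max\{3,d+1,p,L+1\}\qquad\text{and}\qquad\lambda\ge\frac{(3L+9)\ln n}{tn}.
\end{equation}
Then for $q\in\{1,2\}$ and every $\V\in\mathcal V(L,p,F)$,
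$$\EX\|\hat g_{q,n}-g_0\|^2\le8\|g_\V-g_0\|^2+4\lambda\big(J_q(\V)+p\big)+\frac{C(\sigma,F)}n.$$
\end{lemma}

The proof is given in the Appendix.

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
The depth $L_n$ is of exact order $\log_2n$, and the width $p_n$ is of exact order
$n^{d/(2\beta+d)}=o(n)$. So there is $n_0=n_0(\beta,\sigma,d,F)$ such that for $n\ge n_0$
condition \eqref{cond} holds and $c_0\le L_n\le p_n$. For these $n$, Lemma \ref{oracle} with
the network of Proposition \ref{appr} gives
$$\EX\|\hat g_{q,n}-g_0\|^2\lesssim p_n^{-2\beta/d}+\lambda_np_n+\frac1n
\lesssim n^{\frac{-2\beta}{2\beta+d}}\log_2^6n.$$
For $2\le n<n_0$ the error is at most $4F^2$, and it suffices to enlarge $C$.
\end{proof}

\begin{remark}\label{shifts}
Theorem \ref{main} also holds for networks with input $\x$ and hidden layers
$\y\mapsto\rho(\alpha(V_i)\y+\mathbf v_i)$, where the shifts $\mathbf v_i$ are either
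included in the penalty or confined to $[-1,1]^p$ as in \cite{SH}. Penalized shifts may also
be passed through $\alpha$.

Indeed, the network of Proposition \ref{appr} is of this form, with nonzero shifts only in
the first layer, where they equal $1$ or $\pm z_j$. In Lemma \ref{round}, assume $n\ge p+1$,
regard each affine map as a linear map of $(1,\y)$, and treat the $Lp$ shifts like output
weights. Part (a) is unchanged, and the bound in \eqref{kraft} becomes $eM^{(L+1)p}$. The
only change in the Appendix is that \eqref{EZ} becomes
$\EX Z\le\ln(1+eM^{(L+1)p})/(tn)\lesssim L^2p\ln n/n$. For $L=L_n$ and $p=p_n$ this is still
$O(\lambda_np_n)$.
\end{remark}

\begin{remark}
Take $p=p_n$, $c_0\le L\le L_n$ and the smallest $\lambda$ allowed by \eqref{cond}, which
depends on $\sigma$ and $F$. The same proof then bounds the error by a constant times
$n^{-2\beta/(2\beta+d)}L\log_2n$. The logarithmic factor is thus $\log_2^2n$ at depth $L_n$,
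and $\log_2n$ at the fixed depth $\lceil c_0\rceil$.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{oracle}]
Write $J=J_q$, $\hat g=\hat g_{q,n}$ and $\epsilon_i=Y_i-g_0(\X_i)$. For a function $g$, with
$f=g-g_0$, define
$$\Delta(g):=\frac1n\sum_{i=1}^n\big[f(\X_i)^2-2\epsilon_if(\X_i)\big],\qquad
\Gamma(g):=\frac14\|f\|^2-\Delta(g).$$
The empirical risk of $g$ equals $\Delta(g)+\frac1n\sum_i\epsilon_i^2$. Hence, by
\eqref{erm},
\begin{equation}\label{basic}
\Delta(\hat g)+\lambda J(\hat\V)\le\Delta(g_\V)+\lambda J(\V).
\end{equation}

\emph{A single function.} Fix $g$ with $\|g\|_\infty\le F+1$, so that $\|f\|_\infty\le B$. We
have $2t\sigma^2\le1/2$, $tB^2\le1$, and $e^{-y}\le1-y/2$ on $[0,1]$. The assumption on the
noise therefore gives
$$\EX\Big[e^{-t(f(\X)^2-2\epsilon f(\X))}\,\Big|\,\X\Big]
\le e^{-(t-2t^2\sigma^2)f(\X)^2}\le e^{-tf(\X)^2/2}\le1-\frac t4f(\X)^2.$$
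The mean of the right-hand side is at most $e^{-t\|f\|^2/4}$. By independence of the
observations, $\EX e^{tn\Gamma(g)}\le1$.

\emph{All rounded networks.} With $\mathcal U$ from Lemma \ref{round}, let
$$Z:=\max\big\{\rho\big(\Gamma(g_\bU)-\lambda J(\bU)\big):\ \bU\in\mathcal U,\
\|g_\bU\|_\infty\le F+1\big\}.$$
By Jensen's inequality and Lemma \ref{round}(b) with $\tau=tn\lambda$,
$$e^{tn\EX Z}\le\EX e^{tnZ}\le1+\sum_{\bU\in\mathcal U}e^{-tn\lambda J(\bU)}\le e^{tn\lambda p},$$
that is,
\begin{equation}\label{EZ}
\EX Z\le\lambda p.
\end{equation}

\emph{The estimator.} Let $\Omega$ be the event $\frac1n\sum_iY_i^2\le n$. By Markov's
inequality, $\mathbb P(\Omega^c)\le(F^2+\sigma^2)/n$. On $\Omega$, comparing $\hat\V$ with
the zero tuple in \eqref{erm} gives $\lambda J(\hat\V)\le n$. As $\lambda\ge1/n$, all weights
of $\hat\V$ then lie in $[-n^2,n^2]$. Let $\bU$ be the tuple that Lemma \ref{round}(a)
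assigns to $\hat\V$. From $\|g_\bU-\hat g\|_\infty\le1/n$ we get $\|g_\bU\|_\infty\le F+1$
and $|(g_\bU-g_0)^2-(\hat g-g_0)^2|\le2B/n$, so that
$$\Gamma(\hat g)-\Gamma(g_\bU)\le R:=\frac{3B}n+\frac2{n^2}\sum_{i=1}^n|\epsilon_i|.$$
Moreover, $\Gamma(g_\bU)\le Z+\lambda J(\bU)\le Z+\lambda J(\hat\V)$. Together with
\eqref{basic}, this shows that on $\Omega$
$$\frac14\|\hat g-g_0\|^2=\Gamma(\hat g)+\Delta(\hat g)
\le R+Z+\lambda J(\hat\V)+\Delta(\hat g)\le R+Z+\lambda J(\V)+|\Delta(g_\V)|.$$
The last expression is non-negative everywhere, and $\frac14\|\hat g-g_0\|^2\le F^2$ on
$\Omega^c$. We have $\EX R\le(3B+2\sigma)/n$. For $f=g_\V-g_0$, the variables
$\epsilon_if(\X_i)$ are independent and centered, with variance at most $\sigma^2\|f\|^2$, so
$$\EX|\Delta(g_\V)|\le\|f\|^2+\frac{2\sigma\|f\|}{\sqrt n}\le2\|f\|^2+\frac{\sigma^2}n.$$
Taking expectations and using \eqref{EZ}, we conclude that
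\[
\frac14\EX\|\hat g-g_0\|^2\le2\|g_\V-g_0\|^2+\lambda\big(J(\V)+p\big)
+\frac{3B+2\sigma+\sigma^2+F^2(F^2+\sigma^2)}n.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ba} A. R. Barron. Complexity regularization with application to artificial neural
networks. In \emph{Nonparametric Functional Estimation and Related Topics}, Kluwer, 1991,
561--576.

\bibitem{Be} A. Beknazaryan. Function approximation by deep neural networks with parameters
$\{0,\pm\frac12,\pm1,2\}$. arXiv:2103.08659, 2021.

\bibitem{BS} A. Beknazaryan and H. Sang. Nonparametric regression with modified ReLU
networks. arXiv:2207.08306, 2022.

\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free
Theory of Nonparametric Regression}. Springer, 2002.

\bibitem{KB} J. M. Klusowski and A. R. Barron. Risk bounds for high-dimensional ridge
function combinations including neural networks. arXiv:1607.01434, 2016.

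\bibitem{KL} M. Kohler and S. Langer. On the rate of convergence of fully connected deep
neural network regression estimates. \emph{Ann. Statist.} 49 (2021), 2231--2249.

\bibitem{KFK} D. Kurisu, R. Fukami and Y. Koike. Adaptive deep learning for nonlinear time
series models. arXiv:2207.02546, 2022.

\bibitem{Lo} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical
Programming: The State of the Art}, Springer, 1983, 235--257.

\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth
functions. \emph{SIAM J. Math. Anal.} 53 (2021), 5465--5506.

\bibitem{Na} T. Nagler. Optimal approximation of smooth functions by ReLU neural networks.
arXiv:2610.22693, 2026.

\bibitem{OK} I. Ohn and Y. Kim. Nonconvex sparse regularization for deep neural networks and
its optimality. \emph{Neural Comput.} 34 (2022), 476--517.

\bibitem{PV} P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth
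functions using deep ReLU neural networks. \emph{Neural Networks} 108 (2018), 296--330.

\bibitem{SH} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with
ReLU activation function. \emph{Ann. Statist.} 48 (2020), 1875--1897.

\bibitem{St} C. J. Stone. Optimal global rates of convergence for nonparametric regression.
\emph{Ann. Statist.} 10 (1982), 1040--1053.

\bibitem{Y1} D. Yarotsky. Error bounds for approximations with deep ReLU networks.
\emph{Neural Networks} 94 (2017), 103--114.

\bibitem{Y2} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU
networks. In \emph{Conference on Learning Theory}, 2018. arXiv:1802.03620.

\end{thebibliography}

\end{document}
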